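# Tight Approximation for Minimum Cost Multi-covering with Disks in General Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Minimum Cost Multi-Covering (MCMC) problem, every server chooses one radius, every client $c$ must lie in the disks of at least $k(c)$ servers, and the sum of the $\alpha$-th powers of the radii is minimized. Huang, Feng, Wang and Xu gave a PTAS in Euclidean spaces of fixed dimension. For unbounded demands in general metrics, only large constant ratios were known, such as $2\cdot 108^\alpha$ for uniform demands and $\alpha\ge1$. We determine the approximation threshold. For all fixed $\alpha>0$ and $\epsilon>0$, we give a randomized polynomial time $(3^\alpha+\epsilon)$-approximation for arbitrary demands in arbitrary metrics, and we show that a ratio of $3^\alpha-\epsilon$ is NP-hard. The same algorithm has ratio $2^{\alpha/2}+\epsilon$ in Euclidean spaces of unbounded dimension, where we show that the problem is APX-hard. It is a randomized PTAS in metrics of bounded doubling dimension and in weighted graphs that exclude a fixed minor. All upper bounds follow from one theorem, which relates the ratio to an approximate Helly property of disks.

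## 1 Introduction

An instance $(S,C,k)$ of the Minimum Cost Multi-Covering (MCMC) problem consists of a set $S$ of $m$ *servers*, a set $C$ of $n$ *clients*, a metric $d$ on $S\cup C$, and *demands* $k:C\to\{0,1,\dots,m\}$. A radius assignment $\gamma:S\to\mathbb R_{\ge0}$ is a *$k$-cover* if every client $c$ has at least $k(c)$ servers $s$ with $d(s,c)\le\gamma(s)$. We seek a $k$-cover that minimizes $Cost(\gamma)=\sum_s\gamma(s)^\alpha$, where $\alpha>0$ is a constant.

The problem models the power used by a fault-tolerant wireless network. Its characteristic difficulty is that a server holds only one disk. A large disk gives nothing new to a client that its server already covered with a tiny one, so decisions at very different scales interact. The metric formulation also covers road networks, distances among obstacles, and high-dimensional data.

### 1.1 Related Works

In Euclidean spaces of fixed dimension, the case $k\equiv1$ has a PTAS [2, 3]. For the planar problem with $\alpha=2$ and uniform demand $K$, Abu-Affash *et al.* [4] obtained the ratio $O(K)$. Bhowmick, Varadarajan and Xue [5] removed the dependence on the demands, with a ratio that grows with the dimension, and asked about general metrics. Huang, Feng, Wang and Xu [1] then gave a deterministic PTAS for arbitrary demands in every fixed dimension. Their paper is our starting point.

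In general metrics and for $\alpha\ge1$, the primal-dual method gives the ratio $3^\alpha$ when $k\equiv1$ [6]. Bar-Yehuda and Rawitz [7] obtained $3^\alpha\max_c k(c)$. Bhowmick, Inamdar and Varadarajan [8] obtained $2\cdot108^\alpha$ for uniform demands, as well as a constant ratio for arbitrary demands. We know of no better bounds that are independent of the demands.

The case $k\equiv1$ has a quasi-polynomial time approximation scheme in all metrics [9]. Recently, Grandoni, Gupta and Yadav [10] found a PTAS in all metrics for the closely related minimum sum of radii problem. In view of these results, one might expect the PTAS of [1] to extend to all metrics as well.

### 1.2 Our Contributions and Main Ideas

We show that it does not, unless P = NP, and we find the best possible ratio.

The dynamic program of [1] needs each region to split into a bounded number of boxes. We use a much weaker property. An instance is *$(\lambda,h)$-Helly* if every finite family of disks contains at most $h$ disks whose common clients lie in every disk of the family after dilation by $\lambda$. Every instance is $(3,2)$-Helly.

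Our algorithm has two steps. The first rounds the natural linear program. Ordinary randomized rounding scales up the fractional solution to create a safety margin, which is impossible when each server holds one disk. Instead, we use the Helly property to move a small amount of weight to larger disks. Each client then either gains a surplus of coverage or is certain to be covered, after dilation, by all servers near it. We sample the radii independently and record the rare local failures as *vouchers*, which are disks not yet tied to a server. A realization procedure turns the vouchers into disks at distinct servers. The total cost is about $\lambda^\alpha$ times the LP value, plus $O(\Delta^\alpha)$, where $\Delta$ is the diameter.

The second step removes the additive term. This term matters only if the optimum is $O(\Delta^\alpha)$. In that case there are few large disks, so we guess them, partition the clients, and recurse. A nonempty guess accounts for a constant fraction of the cost. A constant number of nonempty guesses on each branch is therefore enough.

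Below, $L$ denotes two plus the binary logarithm of the ratio between the diameter and the smallest positive server–client distance. It is polynomial in the input length.

**Theorem 1.1.** *Fix $\alpha>0$, $1\le\lambda\le3$, an integer $h\ge1$, and $0<\epsilon<1$. Given a $(\lambda,h)$-Helly instance of MCMC, a randomized algorithm finds a $k$-cover of expected cost at most $\lambda^\alpha+\epsilon$ times the optimum, in time $(nmL)^{(2h/\epsilon)^{O(1)}}$. The hidden constant depends only on $\alpha$.*

Independent repetitions give the same guarantee with high probability.

**Corollary 1.1.** *For fixed $\alpha>0$ and $\epsilon>0$, MCMC with arbitrary demands has randomized polynomial time algorithms with the following ratios:*

1. *$3^\alpha+\epsilon$ in general metrics;*
2. *$2^{\alpha/2}+\epsilon$ in Euclidean spaces whose dimension is part of the input;*
3. *$1+\epsilon$ in metrics of bounded doubling dimension, and in shortest-path metrics of edge-weighted graphs that exclude a fixed minor.*

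**Theorem 1.2.** *For fixed $\alpha>0$ and $\epsilon>0$, it is NP-hard to approximate MCMC in general metrics within $3^\alpha-\epsilon$, even with uniform demands. In Euclidean spaces whose dimension is part of the input, MCMC is APX-hard.*

Thus $3^\alpha$ is the exact threshold for randomized polynomial time algorithms in general metrics, unless NP = RP. We do not claim that the Euclidean ratio is optimal.

## 2 Preliminaries

A *disk* is a pair $D=(s,r)$ with $s\in S$ and $r\ge0$. It *contains* the clients $c$ with $d(s,c)\le r$, and its dilation is $\lambda D=(s,\lambda r)$. Intersections and inclusions of disks always refer to their sets of clients. Distinct points may be at distance zero. Let $d_{\min}$ be the smallest positive server–client distance in the input. If there is none, the problem is trivial.

For a nonnegative weight function $x$ on finitely many disks, let $x(\mathcal F)$ be the total weight of a family $\mathcal F$, and put
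$$Cost(x)=\sum_{(s,r)}x(s,r)\,r^\alpha,\qquad cov_x(c)=x(\{D:c\in D\}).$$
We call $x$ a *fractional assignment* if the disks of each server have total weight 1. Let $LP$ be the minimum cost of a fractional assignment with $cov_x(c)\ge k(c)$ for all $c$. It suffices to use radii in $\mathcal R=\{0\}\cup\{d(s,c):s\in S,\ c\in C\}$, so this is a linear program of polynomial size. Clearly $LP\le Cost_{OPT}$, the minimum cost of a $k$-cover.

Throughout, $0<\epsilon<1$, and "polynomial" means polynomial in $n,m,L$. We ignore the arbitrarily small errors caused by evaluating real powers and sampling real variables to finite precision.

### 2.1 Overview of Our Approach

1. We establish the Helly property for the metrics in Corollary 1.1. (Section 3)
2. We introduce Voucher Covers and show how to realize them as $k$-covers. (Section 4)
3. We round the LP to a Voucher Cover whose realization is cheap. This gives the desired ratio up to an additive term. (Section 5)
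4. We remove the additive term and prove Theorem 1.1. (Section 6)
5. We prove Theorem 1.2. (Section 7)

## 3 The Approximate Helly Property

**Definition 1.** *An instance is **$(\lambda,h)$-Helly** if every nonempty finite family $\mathcal F$ of disks has a nonempty subfamily $\mathcal T$ of at most $h$ disks such that $\bigcap\mathcal T\subseteq\lambda D$ for all $D\in\mathcal F$. We call $\mathcal T$ a **core** of $\mathcal F$.*

The property is preserved when clients or servers are deleted. In the next three proofs, $D_0=(s_0,r_0)$ is a disk of minimum radius in $\mathcal F$.

**Lemma 3.1.** *Every instance is $(3,2)$-Helly.*

*Proof.* If some $D\in\mathcal F$ is disjoint from $D_0$, take $\{D_0,D\}$. Otherwise $d(s,c)\le r+2r_0\le3r$ for all $c\in D_0$ and $(s,r)\in\mathcal F$, so take $\{D_0\}$. □

The next proof adapts the iteration used for core-sets of enclosing balls [13]. The factor $\sqrt2$ is familiar from farthest neighbor search [14].

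**Lemma 3.2.** *Every Euclidean instance is $(\lambda,\,1+\lceil16/\epsilon^2\rceil)$-Helly for $\lambda=\sqrt{2(1+\epsilon)}$.*

*Proof.* For $D=(s,r)$, let $g_D(p)=\|p-s\|^2-r^2$. We maintain a family $\mathcal T$ and a convex combination $g(p)=\|p-o\|^2-\tau$ of the functions $g_D$, $D\in\mathcal T$. Initially $\mathcal T=\{D_0\}$ and $\tau=r_0^2$. The value $\tau$ will only decrease.

Suppose that $c\in\bigcap\mathcal T$ and $c\notin\lambda D$ for some $D=(s,r)\in\mathcal F$. Then $g(c)\le0$, so $\tau\ge0$. With $b=\|o-s\|$ we have $b+\sqrt\tau>\lambda r$, and hence $b^2+\tau>(1+\epsilon)r^2$. Add $D$ to $\mathcal T$.

If $b>2r$, then $b>r+\sqrt\tau$, so $\bigcap\mathcal T$ is now empty and we are done. Otherwise replace $g$ by $(1-\theta)g+\theta g_D$, where $\theta=\epsilon/8$. The new value of $\tau$ is
$$\tau-\theta(b^2+\tau-r^2)+\theta^2b^2<\tau-\epsilon^2r^2/16\le\tau-\epsilon^2r_0^2/16.$$
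After $\lceil16/\epsilon^2\rceil$ such steps we have $\tau<0$, so $\bigcap\mathcal T$ is empty. □

An *$\epsilon$-ladder* [11, 12] is a sequence of pairs of points $(c_i,s_i)$ such that, for some $r>0$, we have $d(s_j,c_i)\le r$ for all $j<i$ and $d(s_i,c_i)>(1+\epsilon)r$ for all $i$. Bourneuf and Pilipczuk [12, Theorem 1.2] proved that $\epsilon$-ladders in edge-weighted $K_t$-minor-free graphs have length bounded by a function of $t$ and $\epsilon$. Their length is also bounded in terms of $\epsilon$ and the doubling dimension, since $c_2,c_3,\dots$ are within distance $r$ of $s_1$ and are pairwise more than $\epsilon r$ apart.

**Lemma 3.3.** *If all $(\epsilon/2)$-ladders have length at most $L_0\ge1$, then the instance is $(1+\epsilon,\,O(L_0\epsilon^{-1}\log(2/\epsilon)))$-Helly.*

*Proof.* For $i=1,2,\dots$, as long as possible, choose a client $c_i\in\bigcap_{j<i}D_j$ and a disk $D_i=(s_i,r_i)\in\mathcal F$ with $c_i\notin(1+\epsilon)D_i$. When this stops, the chosen disks satisfy the inclusion in Definition 1.

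If $i\ge1$ is not the last index, then $D_i$ meets $D_0$. Thus $(1+\epsilon)r_i<d(s_i,c_i)\le r_i+2r_0$, which gives $r_0\le r_i<2r_0/\epsilon$. Split these indices into $O(\epsilon^{-1}\log(2/\epsilon))$ classes, in each of which the radii differ by a factor of at most $1+\epsilon/3$. Since $(1+\epsilon/2)(1+\epsilon/3)\le1+\epsilon$, each class is an $(\epsilon/2)$-ladder, with $r$ equal to its largest radius. □

By these three lemmas, Corollary 1.1 follows from Theorem 1.1.

## 4 Voucher Covers and Their Realization

A *voucher* is a disk $w=(p,\rho)$ with $\rho>0$ and a weight $z(w)\ge0$. Vouchers do not occupy their centers, and their weights are unrestricted. For $t\ge0$, let $z(c,t)$ be the total weight of the vouchers that contain $c$ and have radius greater than $t$. For a radius assignment $\gamma$, let
$$N_\gamma(c,t)=|\{s\in S:d(s,c)\le\max(t,\gamma(s))\}|.$$
This is the coverage of $c$ when all servers within distance $t$ are counted for free.

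**Definition 2.** *A pair $(\gamma,z)$ is a **Voucher Cover** if $N_\gamma(c,t)+z(c,t)\ge k(c)$ for all $c\in C$ and $t\ge0$.*

### 4.1 The Realization Algorithm

We first make the weights integral, by a fractional form of the layer-peeling argument behind the outer covers of [5].

**Lemma 4.1.** *One can sample in polynomial time nonnegative integers $\hat z(w)$ with $\mathbb E\,\hat z(w)=z(w)$ such that the following always holds. For all $c$ and $t$, the sum of $\hat z(w)$ over the vouchers $w$ of radius greater than $t$ with $c\in3w$ is at least $\lfloor z(c,t)\rfloor$.*

*Proof.* Scan the vouchers by nonincreasing radius. Give $w$ the leftmost subset $J_w\subset[0,\infty)$ of length $z(w)$ that avoids $J_{w'}$ for all earlier vouchers $w'$ meeting $w$. These sets are unions of intervals of the form $[a,b)$, and each voucher introduces at most one new endpoint. Choose $\theta\in[0,1)$ uniformly and let $\hat z(w)=|J_w\cap(\theta+\mathbb Z)|$. Its expectation is $z(w)$.

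Suppose that $j=\lfloor z(c,t)\rfloor\ge1$. The vouchers counted by $z(c,t)$ have disjoint sets, so one of them, say $w$, has $\sup J_w\ge j$. Then $[0,j)$ is covered by $J_w$ and the sets of the earlier vouchers meeting $w$. All these vouchers have radius greater than $t$ and contain $c$ after tripling. Each of $\theta,\theta+1,\dots,\theta+j-1$ therefore contributes to the sum. □

Algorithm 1 processes vouchers from large to small. It may *mark* servers. At any moment, let $\gamma^*(s)=3\gamma(s)$ if $s$ is marked, and $\gamma^*(s)=\gamma(s)$ otherwise.

**Algorithm 1** Realization$(\gamma,z)$

*Input:* A Voucher Cover. *Output:* A $k$-cover.

1. Apply Lemma 4.1. Replace each voucher $w$ by $\hat z(w)$ vouchers of weight 1 with the same center. Their radius is three times that of $w$, rounded up to an integer power of ten. If no voucher remains, return $\gamma$. Otherwise let $\rho$ be the largest voucher radius.
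2. While $3\rho\ge d_{\min}$, perform the following *round*. Put $t=\rho/10$, execute (a)–(c) for each voucher $(p,\rho)$ in turn, and then set $\rho\leftarrow t$.
   - (a) Delete the voucher. Its *pool* is $P=\{s:d(s,p)\le4\rho,\ \gamma(s)<5\rho\}$. Mark all servers of $P$. If $P$ is empty, skip (b) and (c).
   - (b) For $s\in P$, let $D_s=(s,\max(\gamma(s),t))$. Choose $u\in P$ with minimum $\gamma(u)$. Choose $v\in P$ with $D_u\cap D_v=\emptyset$ if possible, and let $v=u$ otherwise.
   - (c) Raise $\gamma(u)$ and $\gamma(v)$ to $5\rho$. Create the voucher $(u,t)$ with weight 1.
3. Return $\gamma^*$.

The running time is polynomial if the number of vouchers, their total weight, and the number of rounds are polynomial. This will hold in both of our applications.

### 4.2 Correctness Analysis

**Lemma 4.2.** *Algorithm 1 returns a $k$-cover.*

*Proof.* Call $c$ *finished* if $N_{\gamma^*}(c,0)\ge k(c)$. Both $\gamma$ and $\gamma^*$ only increase, so finished clients stay finished. Let $z$ refer to the current vouchers. We claim that whenever the loop condition is tested, every unfinished client $c$ satisfies

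- (I1) $N_{\gamma^*}(c,3\rho)\ge k(c)$;
- (I2) $N_\gamma(c,t')+z(c,t')\ge k(c)$ for every integer power of ten $t'<\rho$.

At termination $3\rho<d_{\min}$, so (I1) then implies that all clients are finished.

Since $N_\gamma$ and $k$ are integral, Lemma 4.1 shows that we still have a Voucher Cover after step 1. This gives (I2). It also gives (I1), because $z(c,\rho)=0$.

Consider a voucher $(p,\rho)$ being processed and an unfinished client $c$. If the voucher does not contain $c$, no inequality for $c$ is harmed. Suppose that it does. Every server within distance $3\rho$ of $c$ either belongs to $P$ or already covers $c$. If $P$ is empty, $c$ is therefore finished by (I1). Otherwise there are two cases.

*Case 1: $c\notin D_u\cap D_v$.* For every $t'\le t$, one of $u,v$ was not counted by $N_\gamma(c,t')$. It is counted after step (c). This compensates for the deleted voucher, so (I2) is preserved for all $t'\le t$.

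*Case 2: $c\in D_u\cap D_v$.* Then the smallest disk $D_u$ meets every $D_s$. As in Lemma 3.1, $d(s,c)\le3\max(\gamma(s),t)$ for all $s\in P$. These servers are marked, so
$$N_{\gamma^*}(c,3t)=N_{\gamma^*}(c,3\rho)\ge k(c).\tag{4.1}$$
If $\gamma(u)\ge t$ held in step (b), then $d(s,c)\le\gamma^*(s)$ for all $s\in P$, and $c$ is finished. Otherwise the new voucher $(u,t)=D_u$ contains $c$, so (I2) is preserved for all $t'<t$.

Now let $c$ be unfinished at the end of the round. We have shown (I2) for the next round. If Case 2 occurred for $c$, then (4.1) is (I1) for the next round. If not, (I2) was also preserved for $t'=t$. Since now $z(c,t)=0$, we get $N_\gamma(c,t)\ge k(c)$, which implies (I1). □

### 4.3 Cost of the Realized Cover

For an input voucher $w=(p,\rho_w)$ and the input assignment $\gamma$, let
$$Near(w)=\{s:d(s,p)\le150\rho_w,\ \gamma(s)\le150\rho_w\}.$$
Put $A_0=2\cdot450^\alpha/(1-10^{-\alpha})$. As in the bubble charging of [1], one large disk pays for a geometric series of changes at smaller scales.

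**Lemma 4.3.** *The expected cost of the output of Algorithm 1 is at most*
$$Cost(\gamma)+A_0\sum_w z(w)\Big(\rho_w^\alpha+\sum_{s\in Near(w)}\gamma(s)^\alpha\Big).$$

*Proof.* A copy of $w$ has radius $\rho<30\rho_w$ and starts a chain of vouchers with radii $10^{-j}\rho$, $j\ge0$. The $j$-th voucher raises at most two servers, whose final radii are $15\cdot10^{-j}\rho$. Their total cost along the chain is at most $A_0\rho_w^\alpha$.

Every server marked by the chain is within distance $4\rho\sum_j10^{-j}<5\rho$ of $p$ and has input radius less than $5\rho$. It therefore belongs to $Near(w)$. If it is never raised, its final cost is $3^\alpha\gamma(s)^\alpha\le A_0\gamma(s)^\alpha$. The lemma follows from $\mathbb E\,\hat z(w)=z(w)$. □

**Corollary 4.1.** *In every instance, a $k$-cover of expected cost at most $A_0\cdot LP$ can be found in polynomial time.*

*Proof.* Take $\gamma\equiv0$, and use the disks of positive radius in an optimal LP solution as vouchers. A disk of radius at most $t$ that contains $c$ is centered within distance $t$ of $c$. Such disks have total weight at most $N_\gamma(c,t)$, so we have a Voucher Cover. Apply Lemmas 4.2 and 4.3. □

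## 5 Rounding with an Additive Error

This section proves the following theorem.

**Theorem 5.1.** *Consider a $(\lambda,h)$-Helly instance, with $1\le\lambda\le3$, in which $S\cup C$ has diameter at most $\Delta$. For fixed $h$ and $\epsilon$, one can find in polynomial time a $k$-cover of expected cost at most*
$$(1+\epsilon)^2\lambda^\alpha LP+A_1\Delta^\alpha,\qquad\text{where } A_1=(2h/\epsilon)^{O(1)}.$$

The *scales* are the numbers $2^j\rho_0$ for integers $j\ge0$, where $\rho_0=d_{\min}/6$. An *anchor* is a pair $a=(s,\rho)$ of a server and a scale. For a weight function $x$ on disks, define the *mass* and the *load* of $a$ by
$$y_x(a)=\sum_{r\ge\rho}x(s,r),\qquad M_x(a)=\sum_{\substack{\text{anchors }(s',\rho')\\ \rho'\ge\rho,\ d(s',s)\le3000\rho'}}y_x(s',\rho').$$
With $\beta=1/(1-2^{-\alpha})$, summing a geometric series gives
$$\sum_{\text{anchors }(s,\rho)}y_x(s,\rho)\,\rho^\alpha\le\beta\,Cost(x).\tag{5.1}$$
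An anchor $(s,\rho)$ is *close to $(c,t)$* if $d(s,c)\le2\rho$ and $10\rho>t$.

We set $\delta=\epsilon/(2h\beta\cdot12000^\alpha)$. A constant $M_0\ge1$ will be chosen in Section 5.4.

### 5.1 Creating a Surplus

**Lemma 5.1.** *One can compute in polynomial time a fractional assignment $x$ with*
$$Cost(x)\le(1+\epsilon)\big(LP+h(\delta M_0+3)(3\Delta)^\alpha\big)$$
*such that every client $c$ has a number $t_c\ge0$ with the following properties.*

1. *If $x(D)>0$ and the center of $D$ is within distance $t_c$ of $c$, then $c\in\lambda D$.*
2. *If $t_c\le t<\Delta$ and the anchor $a$ is close to $(c,t)$, then $cov_x(c)\ge k(c)+e(a)$, where*
$$e(a)=\delta(M_x(a)+M_0)+2.$$

*Proof.* Start with an optimal LP solution $x$. We will only move weight to larger disks of the same server.

To *redeem* a voucher $w=(p,\rho)$, set a budget equal to $z(w)$ and repeat the following step. Let $\mathcal F$ consist of the disks $(s,r)$ of positive weight with $d(s,p)\le2\rho$ and $r<3\rho$. Stop if $\mathcal F$ is empty or the budget is zero. Otherwise find a core $\mathcal T$ of $\mathcal F$ by enumeration. Let $\theta$ be the minimum of the budget and the weights of the disks in $\mathcal T$. Move weight $\theta$ from each $(s,r)\in\mathcal T$ to $(s,3\rho)$, and subtract $\theta$ from the budget.

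Each step exhausts the budget or removes a disk from $\mathcal F$. The total weight moved is at most $h\,z(w)$.

Let $c\in w$. In a step with $c\notin\bigcap\mathcal T$, the value $cov_x(c)$ increases by at least $\theta$. If $c\in\bigcap\mathcal T$ in some step, or if $\mathcal F$ is empty at some point, then every disk of positive weight centered within distance $\rho$ of $c$ contains $c$ after dilation by $\lambda$. In this case we say that $w$ *saturates* $c$. Later moves preserve this property. If $w$ does not saturate $c$, then its redemption increases $cov_x(c)$ by at least $z(w)$.

We now specify the vouchers. First redeem one voucher of radius $\Delta$ and weight $\delta M_0+3$, centered at any server. Call the resulting assignment $x_0$. In stage $j=0,1,\dots$, redeem the voucher $(s,4000\rho)$ with weight $\delta\,y_{x_j}(s,\rho)$ for each anchor $(s,\rho)$ of positive mass under $x_j$. Let $x_{j+1}$ record only the weights deposited during this stage. By (5.1),
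$$Cost(x_{j+1})\le h\delta\beta\cdot12000^\alpha\,Cost(x_j)=\tfrac\epsilon2\,Cost(x_j).$$
Stop before the first stage $J$ for which $\sum_a y_{x_J}(a)\le1$. By (5.1), $J$ is polynomial. The final assignment satisfies $x\le x_0+\dots+x_J$, which gives the cost bound.

Let $t_c$ be the largest radius of a voucher that saturated $c$, or 0 if there is none. Property 1 follows.

For Property 2, consider an anchor $(s',\rho')$ in the sum defining the load of $a$. It satisfies $d(s',c)\le3002\rho'$ and $10\rho'>t$. Its vouchers therefore contain $c$ and have radius greater than $t_c$. The same is true of the initial voucher. None of these vouchers saturated $c$, so
$$cov_x(c)-k(c)\ \ge\ \delta M_0+3+\delta\sum_{j<J}M_{x_j}(a)\ \ge\ \delta M_0+3+\delta(M_x(a)-1)\ \ge\ e(a).\qquad\square$$

From now on $x$ is this assignment, and we write $y$ and $M$ for $y_x$ and $M_x$.

### 5.2 Sampling the Radii

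Each server $s$ independently draws a radius $R_s$ with $\Pr[R_s=r]=x(s,r)$. Let $X(\mathcal F)$ be the number of drawn disks in a family $\mathcal F$.

**Definition 3.** *A family $\mathcal F$ is **$e$-faithful** if every client $c$ satisfies*
$$X(\{D\in\mathcal F:c\in\lambda D\})\ge x(\{D\in\mathcal F:c\in D\})-e.$$

We need a failure probability that does not depend on the number of clients. The following proof uses the symmetry argument familiar from the sampling lemma [15]. Put $q=\lceil4h/\delta\rceil$.

**Lemma 5.2.** *Let $W>0$ and $x(\mathcal F)\le W$. The probability that $\mathcal F$ is not $(\delta W+2)$-faithful is at most $2\delta^{-q}\exp(-\delta^2W/8)$. This remains true after conditioning on the radii of at most two servers.*

*Proof.* Deleting the disks of two servers removes weight at most 2. It is thus enough to prove the bound for $\delta W$-faithfulness without conditioning. We may assume that all disks of $\mathcal F$ have positive weight.

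Give a tuple $\tau=(D_1,\dots,D_q)\in\mathcal F^q$ the measure $\prod_i(x(D_i)/W)$. The total measure is at most 1. Define
$$\mathcal K(\tau)=\{D\in\mathcal F:D_1\cap\dots\cap D_q\subseteq\lambda D\}.$$
Call $\tau$ *poor* if $X(\mathcal K(\tau))<x(\mathcal K(\tau))-\delta W/2$. The variable $X(\mathcal K(\tau))$ is a sum of independent indicators, one for each server, and has mean at most $W$. By the Chernoff bound, $\tau$ is poor with probability at most $\exp(-\delta^2W/8)$. By Markov's inequality, it now suffices to show that whenever $\mathcal F$ is not $\delta W$-faithful, the poor tuples have measure at least $\delta^q/2$.

Fix such an outcome and a client $c$ that violates the inequality. Let $Q=\{D\in\mathcal F:c\in D\}$, so $x(Q)>\delta W$. Draw $q+1$ disks independently from $Q$, with probabilities proportional to $x$. At most $h$ of the draws are needed to form a core of these disks. Each remaining draw belongs to $\mathcal K$ of the other $q$ draws. By symmetry, the tuple $\tau$ of the first $q$ draws satisfies
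$$\mathbb E\,\frac{x(Q\setminus\mathcal K(\tau))}{x(Q)}\le\frac h{q+1}\le\frac\delta4.$$
Hence $x(Q\setminus\mathcal K(\tau))\le\delta W/2$ with probability at least $1/2$. The tuples in $Q^q$ with this property have measure at least $(x(Q)/W)^q/2\ge\delta^q/2$. Each of them is poor, because its disks contain $c$ and so
$$X(\mathcal K(\tau))\le X(\{D\in\mathcal F:c\in\lambda D\})<x(Q)-\delta W\le x(\mathcal K(\tau))-\delta W/2.\qquad\square$$

### 5.3 The Rounding Algorithm and Its Correctness

For an anchor $a=(p,\rho)$, define
$$\mathcal F_a=\{(s,r):r\ge\rho,\ d(s,p)\le3r\},\qquad \mathcal F'_a=\{(s,r)\in\mathcal F_a:d(s,p)>3\rho\}.$$
Call $a$ *good* if both families are $e(a)$-faithful, and *bad* otherwise. This can be tested directly. Anchors whose scale exceeds every radius in the support of $x$ are good, so only polynomially many tests are needed.

**Algorithm 2** Rounding$(S,C,k,\Delta)$

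*Input:* An instance as in Theorem 5.1. *Output:* A $k$-cover.

1. Compute $x$ by Lemma 5.1.
2. Draw the radii $R_s$ and set $\gamma(s)=\lambda R_s$.
3. For each bad anchor $a=(s,\rho)$, create the voucher $w_a=(s,10\rho)$ with weight $y(a)+\mathbf 1[R_s\ge\rho]$.
4. Return Realization$(\gamma,z)$.

**Lemma 5.3.** *The pair $(\gamma,z)$ in step 4 is always a Voucher Cover.*

*Proof.* Fix $c$ and $t$. Replacing $t$ by $\max(t,t_c,5\rho_0)$ does not change $N_\gamma(c,t)$, by Property 1 and since $5\rho_0<d_{\min}$. It does not increase $z(c,t)$. We may therefore assume $t\ge\max(t_c,5\rho_0)$. We may also assume $t<\Delta$, since otherwise $N_\gamma(c,t)$ counts all servers.

Let $\sigma$ be the smallest scale with $10\sigma>t$. Then $5\sigma\le t$. Among the good anchors close to $(c,t)$, choose $a=(p,\rho)$ with the smallest scale. Such an anchor exists, and $\rho\ge\sigma$. By Property 2, it suffices to prove
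$$cov_x(c)-N_\gamma(c,t)\le e(a)+z(c,t).\tag{5.2}$$
Since $d(p,c)\le2\rho$, every disk of radius at least $\rho$ that contains $c$ belongs to $\mathcal F_a$.

*Case 1: $\rho=\sigma$.* A server within distance $3\rho$ of $p$ is within distance $t$ of $c$. It contributes 1 to $N_\gamma(c,t)$ and at most 1 to $cov_x(c)$. Every other server is farther than $\rho$ from $c$, so all its disks that contain $c$ belong to $\mathcal F'_a$. The faithfulness of $\mathcal F'_a$ gives (5.2).

*Case 2: $\rho>\sigma$.* Let $S_0=\{s:d(s,c)\le\sigma\}$ and $S_1=\{s:\sigma<d(s,c)<\rho\}$. Separating the radii below $\rho$ from the others gives
$$N_\gamma(c,t)\ge X(\{D\in\mathcal F_a:c\in\lambda D\})+|\{s\in S_0:R_s<\rho\}|,$$
$$cov_x(c)\le x(\{D\in\mathcal F_a:c\in D\})+|S_0|+\sum_{s\in S_1}\ \sum_{r\ge d(s,c)}x(s,r).$$
For $s\in S_1$, let $\rho_s$ be the scale with $\rho_s\le d(s,c)<2\rho_s$. The faithfulness of $\mathcal F_a$ yields
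$$cov_x(c)-N_\gamma(c,t)\le e(a)+\sum_{s\in S_0}\mathbf 1[R_s\ge\sigma]+\sum_{s\in S_1}y(s,\rho_s).$$
The anchors $(s,\sigma)$ for $s\in S_0$ and $(s,\rho_s)$ for $s\in S_1$ are close to $(c,t)$ and have scale less than $\rho$. They are therefore bad. Their vouchers contain $c$ and have radius greater than $t$, so the two sums together are at most $z(c,t)$. □

### 5.4 Cost of the Rounded Cover

Rounding the radius of a disk in $\mathcal F_a$ down to a scale gives an anchor that appears in the sum defining $M(a)$. Hence $x(\mathcal F_a)\le M(a)$. Apply Lemma 5.2 to both families with $W=M(a)+M_0$. Even after conditioning on two radii, $a$ is bad with probability at most $\psi(M(a))$, where
$$\psi(v)=4\delta^{-q}\exp(-\delta^2(v+M_0)/8).$$
Choose $M_0=(2h/\epsilon)^{O(1)}$ large enough that
$$2\cdot10^\alpha\beta\,\psi(0)\le\frac{\epsilon}{2A_0}\qquad\text{and}\qquad 2\int_0^\infty\psi(v)\,dv+11\psi(0)\le\frac\epsilon{2A_0}.\tag{5.3}$$

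**Lemma 5.4.** *The expected cost of the output of Algorithm 2 is at most $(1+\epsilon)\lambda^\alpha Cost(x)$.*

*Proof.* We bound the terms in Lemma 4.3, setting $z(w_a)=0$ for good anchors. First, $\mathbb E\,Cost(\gamma)=\lambda^\alpha Cost(x)$.

Next, conditioning on the radius of the server of $a$ shows that $\mathbb E\,z(w_a)\le2y(a)\psi(0)$. By (5.1) and (5.3),
$$A_0\,\mathbb E\sum_w z(w)\rho_w^\alpha\le\tfrac\epsilon2\,Cost(x).$$

For the last term, fix a server $s$ and condition on $R_s$. Consider the anchors $a=(p,\rho)$ of positive mass with $s\in Near(w_a)$. They satisfy $d(p,s)\le1500\rho$ and $R_s\le1500\rho$. If $p\ne s$, conditioning also on $R_p$ gives
$$\mathbb E[z(w_a)\mid R_s]\le2y(a)\psi(M(a)).$$
If $p=s$, the same bound holds with the extra term $\mathbf 1[R_s\ge\rho]\,\psi(0)$. This term occurs at most 11 times, because it requires $R_s/1500\le\rho\le R_s$.

List these anchors as $a_i=(p_i,\sigma_i)$ in order of nonincreasing scale. For $j\le i$ we have $d(p_j,p_i)\le3000\sigma_j$. Hence $M(a_i)\ge y(a_1)+\dots+y(a_i)$. Since $\psi$ is decreasing,
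$$\sum_i y(a_i)\psi(M(a_i))\le\int_0^\infty\psi(v)\,dv.$$
By (5.3), the vouchers $w$ with $s\in Near(w)$ have conditional expected total weight at most $\epsilon/(2A_0)$. Multiply by $A_0\gamma(s)^\alpha$, take the expectation over $R_s$, and sum over $s$. The last term contributes at most $\frac\epsilon2\lambda^\alpha Cost(x)$. □

Lemmas 4.2, 5.1, 5.3 and 5.4 prove Theorem 5.1 with $A_1=4\cdot9^\alpha h(\delta M_0+3)$.

## 6 Removing the Additive Error via Bounded Guessing

Put $H=3^\alpha A_1/\epsilon$. Choose a positive $\eta\le\min(1/128,\epsilon^2/64)$ such that
$$2\big((2A_0Hu^{-\alpha}+1)^{32u}-1\big)\le\sqrt u\qquad\text{for all }0<u<\eta.\tag{6.1}$$
When $u\log(H/u)$ is small, the left side is $O(u\log(H/u))$. We can therefore take $1/\eta$ polynomial in $1/\epsilon$ and $\log H$. Let $g=H/\eta^\alpha$.

### 6.1 Partitioning the Clients

Given an instance and a number $\Delta>0$, let $\mu(c)$ be the LP value of the instance restricted to the clients within distance $\Delta/64$ of $c$. Call a disk of radius $r$ *certified* if it contains a client $c$ with $\mu(c)\ge r^\alpha/(2A_0)$.

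Certifying disks by local LP values, and deriving a packing bound from this, appears in the work of Grandoni, Gupta and Yadav [10]. We combine it with truncated exponential radii [16] whose rates depend on a priority order, in the spirit of [17].

**Lemma 6.1.** *One can sample in polynomial time a partition of the clients into parts of diameter at most $\Delta/2$ with the following property. Suppose that the instance has a $k$-cover of cost at most $H\Delta^\alpha$ whose radii are less than $\eta\Delta$. Then every certified disk of radius $u\Delta$, with $0<u<\eta$, meets at most $1+\sqrt u$ parts in expectation.*

*Proof.* Scan the clients by nonincreasing $\mu$. Keep a client if it is farther than $\Delta/16$ from all clients kept so far. Call the kept clients $p_1,p_2,\dots$. Let $\theta_j=1/(j(j+2))$, and draw independent variables $U_j\in[0,1]$ with
$$\Pr[U_j\ge v]=\theta_j\big((j+1)^{2(1-v)}-1\big)\qquad(0\le v\le1).$$
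Let $B_j$ be the set of clients within distance $(1+U_j)\Delta/8$ of $p_j$. The parts are the nonempty sets $B_j\setminus\bigcup_{i<j}B_i$. They cover all clients and have diameter at most $\Delta/2$.

Each disk of the assumed cover meets the $(\Delta/64)$-neighborhood of at most one $p_j$. Thus $\sum_j\mu(p_j)\le H\Delta^\alpha$. Let $D$ be a disk of radius $u\Delta$ certified by the client $c$. Some $p_i$ satisfies $d(p_i,c)\le\Delta/16$ and $\mu(p_i)\ge\mu(c)$. It follows that $i\le2A_0Hu^{-\alpha}$, and that $D\subseteq B_i$ always holds.

Let $a_j=\Pr[D\subseteq B_j]$ and $b_j=\Pr[D\cap B_j\ne\emptyset]$. The thresholds on $U_j$ for these two events differ by at most $16u$. The formula for the distribution therefore gives
$$b_j+\theta_j\le(j+1)^{32u}(a_j+\theta_j).$$
Let $E_j$ be the event that none of $B_1,\dots,B_{j-1}$ contains $D$. No part after the first set containing $D$ can meet $D$. The expected number of parts meeting $D$ is thus at most
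$$1+\sum_{j\le i}\Pr[E_j](b_j-a_j)\le1+\big((i+1)^{32u}-1\big)\sum_j\Pr[E_j](a_j+\theta_j).$$
We have $\sum_j\Pr[E_j]a_j\le1$ and $\sum_j\theta_j<1$. Now apply (6.1). □

### 6.2 The Recursive Algorithm

Let $G$ be a set of disks with distinct centers in an instance $I$. The *residual instance* $I_G$ is obtained by deleting these centers and reducing each demand by the number of disks of $G$ that contain the client, stopping at zero. An instance is *feasible* if no demand exceeds its number of servers.

**Algorithm 3** Solve$(I,\Delta,\ell)$

*Input:* A feasible $(\lambda,h)$-Helly instance whose clients have diameter at most $\Delta$, and an integer $\ell\ge0$. *Output:* A $k$-cover of $I$.

1. Compute a candidate by Corollary 4.1. If $\ell=0$ or $\Delta<d_{\min}$, return it.
2. Consider the instance obtained by discarding the servers that are farther than $\Delta$ from every client. If it is feasible, run Algorithm 2 on it with diameter bound $3\Delta$. Record the result as a candidate, with radius zero at the discarded servers.
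3. For every set $G$ of at most $g$ disks, with distinct centers and radii in $\mathcal R$, such that $I_G$ is feasible:
   - (a) Partition the clients of $I_G$ by Lemma 6.1. Let $I_1,I_2,\dots$ be the restrictions of $I_G$ to the parts. Each keeps all servers of $I_G$.
   - (b) Call Solve$(I_j,\Delta/2,\ell')$ for each $j$, where $\ell'=\ell$ if $G$ is empty and $\ell'=\ell-1$ otherwise.
   - (c) Give each server of $I_G$ the largest radius it receives in these calls. Add $G$ and record the result as a candidate.
4. Return the cheapest candidate.

Every candidate is a $k$-cover. Different parts may use the same server, but this is harmless, because each client belongs to only one part.

A disk that meets several parts may be paid for several times. We account for this with a slightly inflated cost. Let $\omega(u)=1$ for $u\ge\eta$, and $\omega(u)=(1+\sqrt u)\,\omega(2u)$ for $0<u<\eta$. Then $1\le\omega(u)\le\exp(4\sqrt\eta)\le1+\epsilon$. Put $f_\Delta(r)=r^\alpha\omega(r/\Delta)$ and $f_\Delta(0)=0$.

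Let $OPT_\Delta(I)$ be the minimum of $\sum_s f_\Delta(\gamma(s))$ over the $k$-covers of $I$ with radii in $\mathcal R\cap[0,\Delta]$. It is infinite if there is no such cover. Finally, let
$$\Lambda=(1+\epsilon)^2\lambda^\alpha+\epsilon,\qquad\Lambda_\ell=\Lambda+A_0(1-1/g)^\ell.$$

**Lemma 6.2.** *The expected cost of Solve$(I,\Delta,\ell)$ is at most $\Lambda_\ell\,OPT_\Delta(I)$.*

*Proof.* We use induction on the number of halvings that bring $\Delta$ below $d_{\min}$. Assume that $F=OPT_\Delta(I)$ is finite, and let $\gamma$ attain it. If $\ell=0$, Corollary 4.1 suffices. It also suffices if $\Delta<d_{\min}$, since then $F=LP=0$.

Suppose that $F>H\Delta^\alpha$. The servers discarded in step 2 cover no client under $\gamma$. By Theorem 5.1, that step gives expected cost at most $(1+\epsilon)^2\lambda^\alpha F+A_1(3\Delta)^\alpha\le\Lambda F$.

Now suppose that $F\le H\Delta^\alpha$. Let $G$ consist of the disks of $\gamma$ with radius at least $\eta\Delta$. There are at most $g$ of them, so step 3 tries $G$. The remaining disks form a cover of $I_G$ that satisfies the hypothesis of Lemma 6.1.

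We claim that each remaining disk $D=(s,r)$ with $r>0$ that contains a client $c$ is certified in $I_G$. Otherwise, by Corollary 4.1, the clients within distance $\Delta/64$ of $c$ have a cover $\tilde\gamma$ in $I_G$ of cost less than $r^\alpha/2$. We may take its radii in $\mathcal R$, and they are less than $r$. These clients include all clients of $D$. Set $\gamma(s)$ to zero and then take the pointwise maximum with $\tilde\gamma$. The result is a $k$-cover of $I$. Since $\omega\le2$, its inflated cost is less than $F$, a contradiction.

The remaining disks that meet the $j$-th part give a cover of $I_j$ with radii less than $\Delta/2$. By Lemma 6.1,
$$\mathbb E\sum_j OPT_{\Delta/2}(I_j)\le\sum_{\text{remaining }(s,r)}\big(1+\sqrt{r/\Delta}\big)f_{\Delta/2}(r)=F-Cost(G).$$
By induction, this candidate has expected cost at most $Cost(G)+\Lambda_{\ell'}(F-Cost(G))$. If $G$ is empty, this equals $\Lambda_\ell F$. Otherwise $Cost(G)\ge(\eta\Delta)^\alpha\ge F/g$, and the bound is at most
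$$\Lambda F+A_0(1-1/g)^{\ell-1}\big(F-Cost(G)\big)\le\Lambda_\ell F.\qquad\square$$

Run Algorithm 3 with $\Delta$ equal to the diameter of $S\cup C$ and with $\ell=\lceil g\ln(A_0/\epsilon)\rceil$. The expected cost is at most
$$(\Lambda+\epsilon)(1+\epsilon)\,Cost_{OPT}=(\lambda^\alpha+O(\epsilon))\,Cost_{OPT}.$$

### 6.3 Time Complexity Analysis

The recursion has depth $O(L)$. A call is identified by its sequence of guesses together with any one of its clients. At most $\ell$ guesses in the sequence are nonempty, and each has $(2nm)^{O(g)}$ possible values. There are thus $(nmL)^{O(g\ell)}$ calls.

Each call takes $(nmL)^{O(g+h)}$ time outside its recursive calls, including the enumeration of cores. Both $g$ and $\ell$ are $(2h/\epsilon)^{O(1)}$. Rescaling $\epsilon$ completes the proof of Theorem 1.1.

## 7 Hardness of Approximation

We use the following result of Dinur, Guruswami, Khot and Regev [18]. For every integer $b\ge3$ and every sufficiently small $\xi>0$, it is NP-hard to distinguish between two cases for a $b$-uniform hypergraph on $m$ vertices:

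- there is a vertex cover of size at most $(1/(b-1)+\xi)m$;
- every vertex cover has size at least $(1-\xi)m$.

Their construction has vertex weights, which are removed by duplicating vertices, as they note.

*Proof of Theorem 1.2.* Create a server for each vertex and a client $c_e$ for each hyperedge $e$. Let $d(s,c_e)=3$ if $s\in e$, and $d(s,c_e)=1$ otherwise. Any two servers, and any two clients, are at distance 2. This is a metric, since a triangle with two sides of length 1 has a third side of length 2. Give every client the demand $m-b+1$.

Only $m-b$ servers lie outside a hyperedge. In any $k$-cover, the servers of radius at least 3 therefore form a vertex cover. Conversely, assigning radius 3 to a vertex cover and radius 1 to all other servers gives a $k$-cover. The optimum is thus at most $\big(1+3^\alpha(1/(b-1)+\xi)\big)m$ in the first case and at least $3^\alpha(1-\xi)m$ in the second. The ratio of these bounds tends to $3^\alpha$ as $b\to\infty$ and $\xi\to0$.

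For the Euclidean statement, we reduce from vertex cover in cubic graphs, which is APX-hard [19]. Let the vertices be $1,\dots,m$, and let $\mathbf e_1,\dots,\mathbf e_{m+2}$ be the standard basis of $\mathbb R^{m+2}$. Place server $v$ at $\mathbf e_v$. A client at $\mathbf e_{m+1}+\mathbf e_{m+2}$ with demand $m$ forces every radius to be at least $\sqrt3$. For each edge $uv$, place a client with demand $m-1$ at $-\mathbf e_u-\mathbf e_v$. It is at distance $\sqrt5$ from the servers $u$ and $v$, and at distance $\sqrt3$ from the others.

An assignment is feasible exactly when all radii are at least $\sqrt3$ and the servers of radius at least $\sqrt5$ form a vertex cover. The optimum is therefore $3^{\alpha/2}m+(5^{\alpha/2}-3^{\alpha/2})\tau$, where $\tau$ is the minimum size of a vertex cover. In a cubic graph $\tau\ge m/2$. Hence a $(1+\epsilon)$-approximate $k$-cover gives a $(1+O(\epsilon))$-approximate vertex cover. □
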